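# The Exact Cost of m-Sharpness with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch sharpness-aware minimization (m-SAM) generalizes better than SAM, but it evaluates its $N$ micro-batches at $N$ different weight vectors. Luo et al. (2025) asked whether a parallelizable algorithm can keep its benefits. We determine, up to absolute constants, how accurately the m-SAM update can be computed from $R$ shared weight vectors. Logarithmically many give an estimator that is exactly unbiased for every loss and every radius, with variance controlled by the covariance of the stochastic gradient noise. For $R\le\sqrt N/8$, the minimax squared error is proportional to $RQ^{1/(R+1)}$ when $R\le\log_2Q$ and to $(\log Q)^2/R$ otherwise, where $Q$ measures how weakly the micro-batches interfere. Methods that reweight only the perturbation can miss the effect of m-SAM entirely. For networks with one trained layer, $T$ steps of our method reproduce the test loss of m-SAM to within $O(\sqrt{\log N/T})$ at any fixed training time, independently of dimension and width.

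## 1 Introduction

Let $x\in\mathbb R^d$ be the parameter of a model. A mini-batch of $B$ examples is split into $N=B/m\ge2$ micro-batches of size $m$. Their losses are $f_1,\dots,f_N$, and the mini-batch loss is
$$f(x)=\frac1N\sum_{j=1}^Nf_j(x).$$
Sharpness-aware minimization (SAM; Foret et al., 2021) with radius $\rho$ descends along $\nabla f(x+\rho\nabla f(x)/\|\nabla f(x)\|)$. All examples share one perturbed weight vector, so they are processed together.

**m-SAM and its cost.** m-SAM gives each micro-batch its own perturbation. It updates $x\leftarrow x-\eta G$, where
$$G=\frac1N\sum_{j=1}^NG_j,\qquad G_j=\nabla f_j(x+\rho u_j),\qquad u_j=\frac{\nabla f_j(x)}{\|\nabla f_j(x)\|}.\tag{1}$$
The unnormalized variant, m-USAM, takes $u_j=\nabla f_j(x)$. Test accuracy tends to rise as $m$ falls, an effect called *m-sharpness*. A device that holds one weight vector at a time pays for it with $N$ sequential evaluations. On CIFAR-100, Luo et al. (2025) report that $m=8$ improves SAM from 78.90% to 80.72% and takes thirteen times as long.

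They therefore asked for a parallelizable algorithm with the same advantage. Their proposal, Reweighted SAM (RW-SAM), builds one shared perturbation from a weighted gradient and reaches 79.31%. No guarantee relates it to (1), and it was not known what any method with few weight vectors can achieve.

We make three contributions.

- We construct *Nested SAM*, which uses $\lceil\log_2N\rceil+1$ perturbed weight vectors and whose expected update is exactly (1). No expansion in $\rho$ is involved.
- We find the optimal trade-off between the number of weight vectors and the error. The lower bound covers adaptive randomized algorithms that see every derivative of every micro-batch loss at each point they visit.
- We show that changing only the perturbation cannot suffice. We also bound the variance of Nested SAM for deep networks, and compare its test loss with that of m-SAM over a whole run.

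The table shows the trade-off for weakly interfering micro-batches, the case $Q=N$ below. Errors are relative to the squared size of one micro-batch's SAM correction.

| Perturbed weight vectors | Optimal worst-case squared error |
|---|---|
| any number, with unweighted descent gradients (SAM, RW-SAM) | $\Theta(1)$ |
| $1$ | $\Theta(N^{-1/2})$ |
| a fixed number $R$ | $\Theta(N^{-R/(R+1)})$ |
| $\log_2N$ | $\Theta(\log N/N)$ |
| $\log_2^2N$ | $\Theta(1/N)$, the scale of the correction's own sampling noise |

## 2 Related Work

**m-sharpness.** The effect was observed by Foret et al. (2021) and studied by Andriushchenko and Flammarion (2022) and Behdin et al. (2023). Wen et al. (2023) proved that batch size one and the full batch regularize different quantities. Luo et al. (2025) showed that the drift of m-SAM contains a gradient-noise penalty that strengthens as $m$ falls. These works describe what (1) does. We study the cost of computing it.

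**Efficient SAM.** Existing methods reduce the cost of ordinary SAM by selecting data (Du et al., 2022), reusing corrections (Liu et al., 2022), or overlapping its two gradients (Xie et al., 2024). Closest to our question are δ-SAM (Zhou et al., 2022) and RW-SAM. Both imitate separate perturbations with one reweighted perturbation, so both fall under Proposition 3.5. Keeping $N$ copies of the weights, or rewriting each layer as Flipout does for random perturbations (Wen et al., 2018), lies outside the shared-weight model.

**Multilevel estimation.** Our estimator has the telescoping form of multilevel and multifidelity Monte Carlo (Heinrich, 1998; Giles, 2008; Peherstorfer et al., 2016). Its new ingredient is the surrogate: perturbations are superposed, so accuracy depends on which micro-batches are evaluated together. The lower bound follows Bakhvalov's (1959) method of hiding random bumps. We place the bumps so that one query can be informative at only one scale.

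## 3 Theory

### 3.1 Notation and assumption

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Unless stated otherwise, $c,C>0$ are absolute constants and results hold for both choices of $u_j$. For $S\subseteq[N]$, let $f_S$ be the average of $f_j$ over $S$. Put
$$\bar u=\frac1N\sum_ju_j,\qquad \xi_j=u_j-\bar u,\qquad V=\frac1N\sum_j\xi_j\xi_j^\top .$$
For m-USAM, $V$ is the empirical covariance of the micro-batch gradient noise.

**Definition 3.1.** An *$R$-point algorithm* chooses $R$ weight vectors, adaptively and possibly at random. At $x$ and at each chosen vector, it learns the value and all derivatives of every $f_j$. It then outputs an estimate $\hat G$ of $G$.

This generous access strengthens the lower bound. Our algorithms use far less, as Section 4 explains.

**Assumption 3.2.** There are matrices $A_j$ such that
$$\|\nabla f_j(x+\rho u_j+v)-G_j\|\le\|A_jv\|\quad\text{for all }v,\tag{2}$$
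and
$$\frac1N\sum_j\|A_ju_j\|^2\le\alpha^2,\qquad \frac1N\sum_j\operatorname{tr}(A_jVA_j^\top)\le\kappa^2 .$$
We write $Q=\alpha^2/\kappa^2$.

Every $L$-smooth loss satisfies (2) with $A_j=LI$, and no algorithm below needs to know the $A_j$. The number $\rho\alpha$ bounds the root mean square of the SAM corrections $G_j-\nabla f_j(x)$. The number $\rho\kappa$ measures the response of a micro-batch to the noise in a randomly chosen perturbation. Thus $Q$ is large when micro-batches interfere weakly.

### 3.2 An unbiased estimator from nested superpositions

For $S\subseteq[N]$, define
$$v_S=\bar u+\sum_{l\in S}\xi_l .\tag{3}$$
At $x+\rho v_S$, each $j\in S$ receives its own perturbation plus the interference $\rho\sum_{l\in S\setminus j}\xi_l$. The squared interference grows like $|S|$, while sampling variance falls like $1/|S|$. We exploit this cancellation at every scale.

Fix sizes $1\le n_1\le\dots\le n_R\le N$. Order the micro-batches uniformly at random and let $S_k$ contain the first $n_k$. The *nested estimator* is
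$$\hat G=\nabla f_{S_1}(x+\rho v_{S_1})+\sum_{k=2}^R\nabla(f_{S_k}-f_{S_{k-1}})(x+\rho v_{S_k})+\nabla(f-f_{S_R})(x).\tag{4}$$

**Theorem 3.3 (Nested estimator).** If $n_1=1$, then $\mathbb E\hat G=G$ for all differentiable losses and all $\rho$. If Assumption 3.2 also holds, then, with $n_0=1$,
$$\mathbb E\|\hat G-G\|^2\le\frac{N\rho^2}{N-1}\left[\kappa^2\sum_{k=1}^R\Big(\frac{n_k}{n_{k-1}}-1\Big)+\alpha^2\Big(\frac1{n_R}-\frac1N\Big)\right].\tag{5}$$
For $n_1>1$, the bound holds with an extra factor of two.

The proof is in Appendix A. *Nested SAM* is the choice of sizes $1,2,4,\dots,N$. It is unbiased, and
$$\mathbb E\|\hat G-G\|^2\le2\rho^2\kappa^2\lceil\log_2N\rceil .\tag{6}$$
Its drift therefore agrees with that of m-SAM to every order in $\rho$.

Computing the correction on $R$ random micro-batches is also unbiased. However, its worst-case variance is of order $\rho^2\alpha^2(1/R-1/N)$. For $Q\le N$, it needs order $Q$ weight vectors to reach error $\rho^2\kappa^2$. The next theorem reduces this to order $\log^2Q$.

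### 3.3 The optimal trade-off

Let $\mathcal E(R)$ be the infimum, over $R$-point algorithms, of the worst-case value of $\mathbb E\|\hat G-G\|^2$. The worst case is over all dimensions and all smooth losses that satisfy Assumption 3.2 with the given $N,\rho,\alpha,\kappa$.

**Theorem 3.4 (Cost of m-sharpness).** Let $2\le Q\le N$ and $1\le R\le\sqrt N/8$. For every $\rho>0$,
$$c\,\rho^2\kappa^2\,\Phi(R,Q)\le\mathcal E(R)\le C\,\rho^2\kappa^2\,\Phi(R,Q),$$
where
$$\Phi(R,Q)=\begin{cases}R\,Q^{1/(R+1)},&R\le\log_2Q,\\[2pt](\log_2Q)^2/R,&R>\log_2Q.\end{cases}$$
The upper bound is attained by (4) or by an average of independent copies of it. The lower bound holds already for $C\alpha$-smooth losses.

The proof is in Appendix B. Any fixed number of weight vectors loses a power of $Q$ relative to $\rho^2\kappa^2$, and logarithmically many remove that loss.

With independently drawn micro-batches, the correction of m-SAM itself has sampling variance on the scale $\rho^2\alpha^2/N$. When $Q=N$, reaching this accuracy takes $\Theta(\log^2N)$ weight vectors.

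### 3.4 Why reweighting the perturbation is insufficient

Estimator (4) uses signed weights in the *descent* gradient. SAM, δ-SAM and RW-SAM use the unweighted gradient $\nabla f$ at a perturbed point.

**Proposition 3.5.**

1. Let $Q\le N$. There are quadratic losses satisfying Assumption 3.2 for which every linear combination of values of $\nabla f$, taken at any points, is at distance at least $\rho\alpha(1-1/N)$ from $G$.
2. Let the $B$ examples be drawn independently from a finite training set, with $M$-Lipschitz Hessians $H_i$. Let $x$ be a stationary point of the training loss and $t$ a unit null vector of its Hessian. For every batch-dependent perturbation $v$ with $\|v\|\le\rho$,
$$\big|\mathbb E\langle t,\nabla f(x+v)\rangle\big|\le\rho\sqrt{\mathbb E\|H_i(x)t\|^2/B}+M\rho^2/2 .$$

The proof is in Appendix C. In the second setting, if micro-batch gradients are nonzero, the corresponding drift of m-SAM is $\rho\,\partial_t\mathbb E\|\nabla f_j\|+O(M\rho^2)$. This does not depend on $B$. At a given radius, the first-order regularization of RW-SAM along a valley of minima instead vanishes as $B$ grows, whatever its weights.

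### 3.5 Consequences for networks and generalization

Consider a network of depth $p$ with all layers trained:
$$z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\phi_\ell(z_\ell),\qquad \ell=1,\dots,p.$$
Here $h_p$ is the scalar loss, so $\phi_p$ depends on the label. Assume that $\|h_\ell\|\le1$ for $0\le\ell<p$, and that each $\phi_\ell$ and its Jacobian are 1-Lipschitz. Let $\xi_{j,\ell}$ be the matrix block of $\xi_j$ in layer $\ell$.

**Proposition 3.6 (Deep networks).** Suppose all weight matrices have norm at most $b$ at $x$ and at the points $x+\rho v_S$. Then (5) holds with
$$\alpha^2=\frac{C_{b,p}}N\sum_j\|u_j\|^2,\qquad \kappa^2=C_{b,p}\sum_\ell\left(\Big\|\frac1N\sum_j\xi_{j,\ell}^\top\xi_{j,\ell}\Big\|+\Big\|\frac1N\sum_j\xi_{j,\ell}\xi_{j,\ell}^\top\Big\|\right),$$
where $C_{b,p}$ does not depend on the widths, $m$ or $N$.

The two matrices are the input-side and output-side covariances of the noise. Each family has total trace $\operatorname{tr}V$, but only its top eigenvalues enter $\kappa$. So $Q$ plays the role of an effective rank of the gradient noise. It can be small, for example when much of the noise sits in a layer with a single output.

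For one trained layer we can follow an entire run. Let examples be i.i.d. with losses $\ell_i(P_ix)$. Assume that $\ell_i$ and $\nabla\ell_i$ are 1-Lipschitz, and that
$$\|P_i\|\le1,\qquad \mathbb E P_i^\top P_i\preceq I/r .$$
No convexity is assumed. For example, $x$ may be a first-layer matrix $W$ and $P_ix=Wa_i$, with a frozen network inside $\ell_i$. Then $r=1/\|\mathbb Ea_ia_i^\top\|$ is the effective input dimension.

Let $\mathcal L$ be the test loss under any distribution obeying the same bounds. Take $u_j=\nu(\nabla f_j(x))$, where $\nu(g)=g$ or $\nu(g)=g/\sqrt{\|g\|^2+\varepsilon^2}$. These maps have Lipschitz constants $\lambda=1$ and $\lambda=1/\varepsilon$. When $N\le r$, replace (3) by $v_S=\sum_{l\in S}u_l$.

**Theorem 3.7 (Test loss).** Run m-SAM and Nested SAM from the same point, on the same batches, with step size $\eta\le N$. Call their iterates $x_t$ and $\hat x_t$, and put $\tau=\eta T/r$ and $\beta=1+\rho\lambda$. Then
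$$\mathbb E\big(\mathcal L(\hat x_T)-\mathcal L(x_T)\big)^2\le(4+\lambda^2)\rho^2\tau^2e^{3\beta^2\tau}\,\frac{\lceil\log_2N\rceil}T .$$

The population gradient has squared norm at most $1/r$, so $\tau$ is the natural training time. At fixed $\tau$, any advantage of m-SAM in test loss passes to Nested SAM up to $O(\sqrt{\log N/T})$. The radius need not be small, and the step size may grow linearly with the batch size. Both results are proved in Appendix D.

## 4 Practical Method

A *backward pass* computes $\nabla\sum_jw_jf_j$ at one weight vector. For $N$ a power of two, Nested SAM is the following procedure.

**Algorithm 1 (Nested SAM, one step).**

1. Compute $\bar u$. Set $S=[N]$ and $\hat G=0$.
2. While $|S|>1$:
   - Compute $v_S=\sum_{l\in S}u_l-(|S|-1)\bar u$ by a backward pass at $x$.
   - Draw a uniformly random half $S'$ of $S$.
   - Add $\nabla(f_S-f_{S'})(x+\rho v_S)$ to $\hat G$, and replace $S$ by $S'$.
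3. For the remaining micro-batch $j$, add $\nabla f_j(x+\rho u_j)$ to $\hat G$.
4. Update $x\leftarrow x-\eta\hat G$.

Since $v_{[N]}=\bar u$, this takes $2\log_2N+2$ backward passes, compared with $2N$ for m-SAM. The passes shrink geometrically, so together they process fewer than $4B$ examples, twice the count for SAM. Only a constant number of parameter-sized vectors is stored.

**Normalization.** For m-USAM nothing else is needed. Normalized m-SAM also uses the norms $\|\nabla f_j(x)\|$. For dense layers these can be computed from the quantities in one backward pass (Goodfellow, 2015).

They can also be avoided. Let a *forward pass* return $\langle\nabla f_j(x),z\rangle$ for all $j$ and one direction $z$. RW-SAM approximates the same quantities by finite differences.

**Proposition 4.1.** Let $N$ be a power of two, let (2) hold with $\|A_j\|\le L$, and put $U=\frac1N\sum_ju_ju_j^\top$. Using only $O(\log N)$ forward and backward passes, one can estimate the normalized update $G$ without bias and with
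$$\mathbb E\|\hat G-G\|^2\le C\rho^2\log N\left[\frac1N\sum_j\operatorname{tr}(A_jUA_j^\top)+L^2\operatorname{tr}U^2\right].$$

Here $\operatorname{tr}U^2$ is the mean squared cosine between micro-batch gradients, which equals $1/N$ when they are orthogonal. The proof is in Appendix E.

**The first-order term.** The difficulty in Theorem 3.4 comes from the finite radius. For independent random signs $\sigma_j$, the vector
$$\frac1N\Big(\sum_j\sigma_j\nabla^2f_j(x)\Big)\Big(\sum_l\sigma_lu_l\Big)$$
has mean $\frac1N\sum_j\nabla^2f_j(x)u_j$, as in Hutchinson (1989). So one signed Hessian-vector product estimates the first-order regularizer of Luo et al. It does not reproduce (1), and finite ascent steps are known to change the implicit bias (Karakida et al., 2023).

## 5 Conclusion

The m-SAM update can be reproduced without bias from logarithmically many shared weight vectors, at a variance set by the interference between micro-batches. Nested superposition achieves the optimal error throughout the range of Theorem 3.4. The lower bound concerns one update in the worst case, and the test-loss guarantee concerns one trained layer. We report no experiments. The size of $Q$ in modern networks, and hence the practical gain, remains to be measured.

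## Appendix A. Proof of Theorem 3.3

Write $\langle a\rangle_S$ for the average of $a_j$ over $S$. Set $S_{R+1}=[N]$ and $n_{R+1}=N$. We first allow arbitrary evaluation points $y_1,\dots,y_{R+1}$ in the $R+1$ terms of (4). Define
$$e^k_j=\nabla f_j(y_k)-G_j,\qquad D_k=\langle e^k\rangle_{S_k}-\langle e^k\rangle_{S_{k-1}}\quad(2\le k\le R+1).$$

**Lemma A.1.** Suppose that, given $\mathcal F_k=\sigma(S_l,y_l:l\ge k)$, the set $S_{k-1}$ is a uniform $n_{k-1}$-subset of $S_k$. Then
$$\hat G-G=\langle e^1\rangle_{S_1}+\sum_{k=2}^{R+1}D_k .$$
The $D_k$ are centered and mutually orthogonal. If $n_k=n_{k-1}$, then $D_k=0$. Otherwise,
$$\mathbb E\|D_k\|^2\le\frac{n_k-n_{k-1}}{n_{k-1}(n_k-1)}\;\mathbb E\big\langle\|e^k\|^2\big\rangle_{S_k}.\tag{7}$$

*Proof.* Substitute $\nabla f_j(y_k)=G_j+e_j^k$ in (4). The averages of the $G_j$ telescope to $G$. Each $D_k$ is $\mathcal F_{k-1}$-measurable and satisfies $\mathbb E[D_k\mid\mathcal F_k]=0$, which gives orthogonality. Inequality (7) is the variance formula for sampling without replacement, with the population variance bounded by the second moment. ∎

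**Lemma A.2.** If $S$ is a uniform $n$-subset of $[N]$, then
$$\mathbb E\big\langle\|A_j(v_S-u_j)\|^2\big\rangle_S\le\frac N{N-1}(n-1)\kappa^2 .$$

*Proof.* Choose $j$ uniformly from $S$. Then $j$ is uniform in $[N]$, and given $j$, the set $S\setminus j$ is a uniform $(n-1)$-subset of $[N]\setminus j$. Its inclusion probabilities for one and two indices are $\pi_1=(n-1)/(N-1)$ and some $\pi_2\le\pi_1$.

Put $b_l=A_j\xi_l$, so that $\sum_{l\ne j}b_l=-b_j$. Then
$$\mathbb E\Big\|\sum_{l\in S\setminus j}b_l\Big\|^2=(\pi_1-\pi_2)\sum_{l\ne j}\|b_l\|^2+\pi_2\|b_j\|^2\le\pi_1N\operatorname{tr}(A_jVA_j^\top).$$
Averaging over $j$ proves the claim. ∎

*Proof of Theorem 3.3.* Take $y_k=x+\rho v_{S_k}$ for $k\le R$ and $y_{R+1}=x$. If $n_1=1$, then $v_{\{j\}}=u_j$ gives $\langle e^1\rangle_{S_1}=0$. Unbiasedness follows from Lemma A.1.

For $2\le k\le R$, combining (2), (7) and Lemma A.2 gives
$$\mathbb E\|D_k\|^2\le\frac{N\rho^2\kappa^2}{N-1}\Big(\frac{n_k}{n_{k-1}}-1\Big).$$
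At the last level $\|e_j^{R+1}\|\le\rho\|A_ju_j\|$, so (7) gives the $\alpha^2$ term of (5). Orthogonality lets us add these bounds.

If $n_1>1$, Jensen's inequality and Lemma A.2 bound $\mathbb E\|\langle e^1\rangle_{S_1}\|^2$ by the $k=1$ term of (5). Conclude with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

The proof uses (2) only at the evaluation points.

## Appendix B. Proof of Theorem 3.4

### B.1 Upper bound

Suppose $R\le\log_2Q$. Put $b=Q^{1/(R+1)}$ and $n_k=\lfloor b^k\rfloor\le N$. Then $n_k/n_{k-1}\le2b$ and $\alpha^2/n_R\le2b\kappa^2$. Theorem 3.3 bounds the error by $8(R+1)b\rho^2\kappa^2$.

Suppose $R>\log_2Q$, and put $J=\lceil\log_2Q\rceil\le R$. The sizes $1,2,\dots,2^{J-1}$ give an unbiased estimator with variance at most $2(J+1)\rho^2\kappa^2$. Averaging $\lfloor R/J\rfloor\ge R/(2J)$ independent copies gives error at most $4J(J+1)\rho^2\kappa^2/R$.

### B.2 Lower bound

**Step 1: The losses.** Set
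$$Q'=\min\{Q,\,N/(8R)\},\qquad K=\lfloor\log_2Q'\rfloor .$$
The hypotheses imply $Q'\ge\sqrt Q$ and $Q'\ge Q/(8R)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[0.9,\infty)$. The parameter is $(s,y)\in\mathbb R^N\times\mathbb R^q$, and $x=0$. Write $s_{-j}$ for $s$ without coordinate $j$. Given vectors $Y_{jk}\in\mathbb R^q$, define
$$F_j(s)=c_0\kappa\,\chi(2|s_j-1|)\sum_{k=0}^K2^{k/2}\chi\big(2^{-k/2}\|s_{-j}\|\big)Y_{jk},$$
$$f_j(s,y)=s_j+\rho^2\big\langle F_j(s/\rho),\psi(y/\rho)\big\rangle,\qquad \psi(y)=\frac y{\sqrt{1+\|y\|^2}}.$$
Each $F_j$ vanishes near $0$. Hence $u_j=(\mathbf e_j,0)$ for both variants, where $\mathbf e_j$ is a coordinate vector. Changing $\rho$ only rescales displacements and gradient differences by $\rho$, so we take $\rho=1$.

The $y$-component of $G$ is
$$G_y=c_0\kappa\sum_{k=0}^K2^{k/2}\bar Y_k,\qquad \bar Y_k=\frac1N\sum_jY_{jk}.\tag{8}$$

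**Step 2: The losses belong to the class.** Suppose all $\|Y_{jk}\|\le1$. Since $\kappa\sum_k2^{k/2}\le4\alpha$, both $F_j$ and $\partial_{s_j}F_j$ are bounded by $Cc_0\alpha$.

At any point, at most two of the radial factors have a nonzero derivative. The derivative of $F_j$ in $s_{-j}$ is therefore bounded by $Cc_0\kappa$, and its second derivative by $Cc_0\alpha$. The map $\psi$ and its first two derivatives are bounded independently of $q$, with $\psi(0)=0$ and $D\psi(0)=I$.

It follows that $f_j$ is $C\alpha$-smooth. For a small absolute constant $c_0$, we also have
$$\|\nabla f_j(s,y)-G_j\|^2\le\tfrac14\big(\alpha^2(s_j-1)^2+\kappa^2\|s_{-j}\|^2+\alpha^2\|y\|^2\big).$$
The right side defines $A_j$. Then $\|A_ju_j\|\le\alpha$, and since $Q\le N$,
$$\operatorname{tr}(A_jVA_j^\top)\le\frac1N\sum_l\|A_ju_l\|^2\le\tfrac14(\alpha^2/N+\kappa^2)\le\kappa^2 .$$

**Step 3: What a query reveals.** Say that $(s,y)$ *exposes* $Y_{jk}$ if $|s_j-1|<1/2$ and $\|s_{-j}\|^2<2^k$. Near the query, the losses depend only on the exposed vectors. We reveal these vectors to the algorithm in full. The point $x$ exposes none.

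Let $a_i$ be the number of indices $j$ with $|s_j-1|<1/2$ in query $i$. That query exposes at most $a_i$ vectors at each level $k$. If it exposes any at level $k$, then $(a_i-1)/4<2^k$, so $a_i\le2^{k+2}$.

Let $N_k$ be the total number of vectors exposed at level $k$. For every run,
$$N_k+1\le M_k:=1+\sum_{i:\,a_i\le2^{k+2}}a_i,\qquad N_k\le R\,2^{K+2}\le N/2.\tag{9}$$

**Step 4: Bayes risk.** Draw $Y_{jk}=\mu_k+Z_{jk}$, with all $\mu_k$ and $Z_{jk}$ independent and distributed as $\mathcal N(0,I/(4q))$. If the algorithm is undefined on some such losses, extend it arbitrarily within its budget.

Condition on its random seed. The indices exposed by each query are determined by the vectors already revealed. The posterior is therefore the usual Gaussian posterior for the final set of exposed indices. In particular, the levels remain independent, and the posterior covariance of $\mu_k$ has trace $1/(4(N_k+1))$.

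Given $\mu_k$ and the observations, the mean of $\bar Y_k$ is $(1-N_k/N)\mu_k$ plus a known vector. By (9), the posterior covariance of $\bar Y_k$ has trace at least $1/(16M_k)$. Thus (8) gives, for every estimator,
$$\mathbb E\|\hat G_y-G_y\|^2\ge\frac{c_0^2\kappa^2}{16}\,\mathbb E\sum_{k=0}^K\frac{2^k}{M_k}.\tag{10}$$

**Step 5: The queries cannot cover all scales.** Summing geometric series,
$$\sum_{k=0}^K2^{-k}M_k\le2+\sum_ia_i\sum_{k:\,2^k\ge a_i/4}2^{-k}\le2+8R\le10R.\tag{11}$$
The sequence $M_k$ has at most $R$ jumps. It is therefore constant on $J\le R+1$ blocks $(k_{i-1},k_i]$, where $k_0=-1$ and $k_J=K$.

Put $w_i=2^{-k_{i-1}-1}M_{k_i}$. These are distinct terms of the sum in (11), so $\sum_iw_i\le10R$. Two applications of the arithmetic-geometric mean inequality give
$$\sum_{k=0}^K\frac{2^k}{M_k}\ge\sum_{i=1}^J\frac{2^{k_i-k_{i-1}}}{2w_i}\ge\frac{J\,2^{(K+1)/J}}{2(\prod_iw_i)^{1/J}}\ge\frac{J^2(Q')^{1/J}}{20R}.\tag{12}$$
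The function $J\mapsto J^2(Q')^{1/J}$ decreases for $J\le\frac12\ln Q'$ and is always at least $\ln^2Q'$. There are two cases.

- If $R+1\le\frac16\log_2Q$, then $R+1\le\frac12\ln Q'$, so (12) is smallest at $J=R+1$. Since $(8R)^{1/(R+1)}\le3$, it is at least $RQ^{1/(R+1)}/60$.
- Otherwise, $\Phi(R,Q)\le64(\log_2Q)^2/R$, while (12) is at least $(\ln Q)^2/(80R)$.

In both cases, (10) is at least $c\kappa^2\Phi(R,Q)$.

**Step 6: Return to the class.** Let $E$ be the event that all $\|Y_{jk}\|\le1$. Each squared norm concentrates at $1/2$, so $\mathbb P(E)\to1$ as $q\to\infty$.

On $E$, the losses lie in the class and $\|G_y\|\le\alpha$. Project $\hat G_y$ onto the ball of radius $\alpha$. This does not increase the error on $E$, and (10) applies to the projected estimator.

The error of the projected estimator has a fourth moment bounded uniformly in $q$. By Cauchy–Schwarz, the contribution of $E^c$ to its risk tends to zero. Hence the worst-case risk over the class is at least $c\kappa^2\Phi(R,Q)$. Restoring the factor $\rho^2$ completes the proof. ∎

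## Appendix C. Proof of Proposition 3.5

For the first claim, let $y$ be a scalar, put $\bar s=\frac1N\sum_js_j$, and take
$$f_j(s,y)=s_j+\alpha y(s_j-\bar s),\qquad x=0.$$
Then $u_j=(\mathbf e_j,0)$, and (2) holds with $A_j=\nabla^2f_j$. We have $\|A_ju_j\|\le\alpha$ and
$$\operatorname{tr}(A_jVA_j^\top)=\frac{\alpha^2}N\sum_l\Big(\delta_{jl}-\frac1N\Big)^2\le\frac{\alpha^2}N\le\kappa^2.$$
The average loss is $f=\bar s$, whose gradient never has a $y$-component. In contrast, $G_y=\rho\alpha(1-1/N)$.

For the second claim, Taylor's theorem gives
$$\big|\langle t,\nabla f(x+v)-\nabla f(x)\rangle-\langle\nabla^2f(x)t,v\rangle\big|\le M\rho^2/2.$$
The vector $\nabla f(x)$ has mean zero. The vector $\nabla^2f(x)t$ is an average of $B$ independent centered vectors $H_i(x)t$. Cauchy–Schwarz gives the bound. ∎

## Appendix D. Proofs for Section 3.5

### D.1 Proposition 3.6

Enlarge $b$ so that $b\ge1$. Fix an example and two parameters $W$ and $W'=W+E$ whose layers have norm at most $b$. Let $\delta_\ell$ be the gradient of the loss with respect to $z_\ell$. Then
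$$\delta_\ell=D\phi_\ell(z_\ell)^\top W_{\ell+1}^\top\delta_{\ell+1},\qquad \|\delta_\ell\|\le b^{p-\ell}.$$
With primes denoting quantities at $W'$,
$$\|h'_\ell-h_\ell\|\le\|z'_\ell-z_\ell\|\le b\|h'_{\ell-1}-h_{\ell-1}\|+\|E_\ell h_{\ell-1}\|,$$
$$\|\delta'_\ell-\delta_\ell\|\le b\|\delta'_{\ell+1}-\delta_{\ell+1}\|+\|E_{\ell+1}^\top\delta_{\ell+1}\|+b^p\|z'_\ell-z_\ell\|.$$
The recursions start from $h_0'=h_0$ and $\|\delta_p'-\delta_p\|\le\|z_p'-z_p\|$.

The gradient in layer $\ell$ is $\delta_\ell h_{\ell-1}^\top$. The squared change in the full gradient is therefore at most
$$C_{b,p}\sum_\ell\big(\|E_\ell h_{\ell-1}\|^2+\|E_\ell^\top\delta_\ell\|^2\big).$$
Take $W=x+\rho u_j$, and define $\|A_jE\|^2$ as the average of this quadratic form over micro-batch $j$. Jensen's inequality gives (2) at every evaluation point.

Substituting $E=u_j$ gives the stated $\alpha^2$. Substituting $E=\xi_l$ and averaging over $l$ gives the stated $\kappa^2$, because the vectors $h_{\ell-1}$ and $\delta_\ell$ are bounded. ∎

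### D.2 Theorem 3.7

Let $A_j$ stack the matrices $P_i/\sqrt m$ of micro-batch $j$. Then $f_j(x)=\varphi_j(A_jx)$, where $\varphi_j$ and $\nabla\varphi_j$ are 1-Lipschitz. Moreover, $\|A_j\|\le1$ and $\mathbb EA_j^\top A_j\preceq I/r$. Thus (2) holds and $\|u_j\|\le1$.

For any random vector $w$, Cauchy–Schwarz gives
$$\|\mathbb EA_j^\top w\|^2\le\mathbb E\|w\|^2/r.\tag{13}$$
Since $u_j=A_j^\top w$ with $\|w\|\le\lambda$, we get $\|\mathbb Eu_j\|^2\le\lambda^2/r$.

**Step 1: Variance.** Put $K=\lceil\log_2N\rceil$ and condition on the current iterate. If $N>r$, independence of the micro-batches gives
$$\mathbb E\operatorname{tr}(A_jVA_j^\top)\le\frac1N\sum_l\mathbb E\|A_ju_l\|^2\le\frac1N+\frac1r\le\frac2r,$$
and (6) applies.

If $N\le r$, then for $j\in S$ and $|S|=n$,
$$\mathbb E\Big\|A_j\sum_{l\in S\setminus j}u_l\Big\|^2\le\frac{(n-1)+(n-1)^2\lambda^2/r}r\le\frac{(1+\lambda^2)(n-1)}r,$$
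and Lemma A.1 applies.

In both cases $\hat G$ is unbiased given the batch, and
$$\mathbb E\|\hat G-G\|^2\le\sigma^2:=(4+\lambda^2)\rho^2K/r.$$

**Step 2: Stability.** Regard $G_j$ as a function of $x$. Moving $x$ by $\Delta$ changes $u_j$ by at most $\lambda\|A_j\Delta\|$. Hence
$$G_j(x+\Delta)-G_j(x)=A_j^\top w_j,\qquad \|w_j\|\le\beta\|A_j\Delta\|.$$
By (13), the mean of this difference has norm at most $\beta\|\Delta\|/r$. The variance of its average over $j$ is at most $\beta^2\|\Delta\|^2/(rN)$.

For $\Delta_t=\hat x_t-x_t$, unbiasedness now gives
$$\mathbb E\|\Delta_{t+1}\|^2\le\Big[\Big(1+\frac{\eta\beta}r\Big)^2+\frac{\eta^2\beta^2}{rN}\Big]\mathbb E\|\Delta_t\|^2+\eta^2\sigma^2 .$$
Since $\eta\le N$ and $\beta\ge1$, the bracket is at most $e^{3\beta^2\eta/r}$. Therefore $\mathbb E\|\Delta_T\|^2\le T\eta^2\sigma^2e^{3\beta^2\tau}$.

Finally, $|\mathcal L(x+\Delta)-\mathcal L(x)|^2\le\|\Delta\|^2/r$. Substituting $\eta=\tau r/T$ proves the theorem. ∎

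## Appendix E. Proof of Proposition 4.1

Write $g_j=\nabla f_j(x)$, and let $\Xi$ be the bracket in the proposition. Since $\operatorname{tr}U^2\ge1/N$, we have $\Xi\ge L^2/N$.

**Step 1: Rough norms.** Draw $P=\lceil C\log N\rceil$ standard Gaussian directions $z_a$, and put
$$c_j^{-2}=\frac1P\sum_a\langle g_j,z_a\rangle^2,\qquad \theta_j=c_j\|g_j\|.$$
Then $\theta_j^{-2}$ has law $\chi^2_P/P$. For large $C$, the event $E$ that all $\theta_j\in[1/2,2]$ has probability at least $1-N^{-10}$, and $\mathbb E\theta_j^4\le C$.

**Step 2: The points.** Use sets of sizes $1,2,\dots,N$ in Lemma A.1, drawn from the largest down. At size $N$, evaluate at $x$. At size one, compute $u_j$ by a backward pass and evaluate at $x+\rho u_j$.

At each intermediate level $k$, draw fresh signs $\sigma_l$ and compute $z=\sum_{l\in S_{k+1}}\sigma_lc_lg_l$. For $j\in S_{k+1}$, let $t_j$ be $\sigma_jc_j\langle g_j,z\rangle$ clipped to $[1/4,4]$. Put $\hat u_j=c_jg_j/\sqrt{t_j}$ and
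$$y_k=x+\rho\Big(\sum_{l\in S_k}\hat u_l-\sum_{l\in S_{k+1}\setminus S_k}\hat u_l\Big).$$
Each level takes a constant number of passes. The hypothesis of Lemma A.1 holds, also conditionally on the Gaussian directions. So the estimator is unbiased.

**Step 3: Error on $E$.** Before clipping, $t_j$ equals
$$\theta_j^2+\sum_{l\in S_{k+1}\setminus j}\sigma_j\sigma_l\theta_j\theta_l\langle u_j,u_l\rangle .$$
Clipping does not increase its distance from $\theta_j^2$, and $\|\hat u_j-u_j\|\le8|t_j-\theta_j^2|$. Averaging over the signs and sets gives
$$\mathbb E\big\langle\|A_j(\hat u_j-u_j)\|^2\big\rangle_{S_k}\le Cn_kL^2\operatorname{tr}U^2 .$$

Now condition on $S_{k+1}$, on the signs $\sigma_l$, and on $j\in S_k$. The coefficients $\pm1$ of the other vectors in $y_k$ have pairwise product mean $-1/(2n_k-1)$. Hence the mean square of $A_j$ applied to their signed sum is at most $2\sum_{l\in S_{k+1}\setminus j}\|A_j\hat u_l\|^2$. Each $\hat u_l$ is $u_l$ times a scalar in $[0,4]$.

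Together these bounds give $\mathbb E\langle\|e^k\|^2\rangle_{S_k}\le C\rho^2n_k\Xi$. By (7), each intermediate level contributes at most $C\rho^2\Xi$. The top level contributes at most $\rho^2L^2/(N-1)\le2\rho^2\Xi$.

**Step 4: Error off $E$.** We always have $\|\hat u_l\|\le2\theta_l$, so
$$\|\hat G-G\|\le2N\rho L\Big(1+2\sum_l\theta_l\Big).$$
The fourth moment of this bound is at most $C\rho^4L^4N^8$. By Cauchy–Schwarz, $E^c$ contributes at most $C\rho^2L^2/N\le C\rho^2\Xi$. Adding this to the $\log_2N$ contributions from Step 3 completes the proof. ∎
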